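# A short proof of predefined-time convergence for a neurodynamic model with time-varying coefficients for strongly monotone inverse quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xie, Khan, Ahmad and Cai showed that a projection model with time-varying gains reaches the solution of an inverse quasi-variational inequality (IQVI) within a predefined time (PdT). Their theorem assumes a Lipschitz and strongly monotone operator, a Lipschitz condition on the moving set, two parameter inequalities, and suitably tuned gains with large enough integrals. We give a short, self-contained proof of this theorem, including its exact settling-time bound. The proof rests on one inequality: the norm of the projection residual decreases at least in proportion to the distance travelled by the state. Solvability of the IQVI, global existence and uniqueness of trajectories, uniform stability and the time bound are all deduced from it, with no fixed-point argument for the IQVI and no Lyapunov criterion for PdT stability. With different constants, PdT convergence also holds without the second parameter inequality. This covers a five-dimensional example of those authors that lies outside their theorem.

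**Keywords:** predefined-time stability; finite-time stability; inverse quasi-variational inequality; projection residual; time-varying coefficients

**Mathematics Subject Classification:** 34D20, 47J20, 49J40

## 1. Introduction

We work in $\mathbb R^k$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\mathcal P_C$ for the projection onto a nonempty closed convex set $C$. Let $\Gamma:\mathbb R^k\to\mathbb R^k$, and let $\Phi$ assign such a set to each point of $\mathbb R^k$. The inverse quasi-variational inequality (IQVI) problem asks for a point $w^*$ with

$$\Gamma(w^*)\in\Phi(w^*),\qquad \langle w^*,v-\Gamma(w^*)\rangle\ge0\quad\forall v\in\Phi(w^*);\tag{1.1}$$

see [1, 2]. For constant $\Phi$ it is the inverse variational inequality [3]. Neurodynamic models for (1.1) move the state against the projection residual

$$\Pi(w)=\Gamma(w)-\mathcal P_{\Phi(w)}(\Gamma(w)-\eta w),\qquad \eta>0.\tag{1.2}$$

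Zou et al. [4] introduced the flow $\dot w=-\sigma\Pi(w)$ for constant $\Phi$, and Dey and Reich [5] treated moving sets.

Multiplying such a flow by powers of $\|\Pi(w)\|$ can produce finite-time (FT) convergence [6], or convergence within a time independent of the initial state [7]. Garg et al. [8] carried this out for mixed variational inequalities, and Tran and Le [9] for IQVI problems. Xie et al. [1] allowed time-varying gains and applied a criterion of Yu et al. [10]. Their main result, [1, Theorem 4.3], gives convergence within a predefined time (PdT). It is restated below as Theorem 4.2.

The proof in [1], like that in [8], follows the function $\frac12\|w-w^*\|^2$. The point $w^*$ must therefore be constructed first. Moreover, the gains involve $\|\Pi(w)\|$, so each of the two powers must be converted into a power of $\|w-w^*\|$ by its own error bound. The most economical version of this argument that we know is that of Ozaslan and Jovanović [11], for constant gains. It still starts from a known equilibrium, needs both bounds, and imports a well-posedness theorem and a settling-time lemma. The recent second-order analysis of Tran [12] also rests on two-sided estimates at a given solution.

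We follow $r(t)=\|\Pi(w(t))\|$ instead. The residual is strongly monotone with some modulus $c>0$, and comparing neighbouring points of a single trajectory gives

$$\dot r\le-c\,\|\dot w\|.\tag{1.3}$$

The speed $\|\dot w\|$ is a given function of $t$ and $r$, so (1.3) is already a closed scalar inequality. It also bounds the length of the trajectory. The trajectory therefore has an endpoint, and that endpoint solves (1.1).

The underlying ideas are classical. The use of the norm of a vector field as a Lyapunov function goes back to Krasovskii; see [13]. The decay of this norm along monotone flows, and the use of such flows to produce zeros, can be found in [14, 15]. Garg and Panagou [16] used $\frac12\|\nabla f\|^2$ for rescaled gradient flows of smooth strongly convex functions. Convergence through finite length is the device of Łojasiewicz [17], and using one power far from the solution and the other near it comes from [7]. Our contribution is to apply these ideas to the nonsmooth map (1.2), so that (1.3) replaces the chain of auxiliary results in [1].

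**Main contributions**

(1) We prove [1, Theorem 4.3] with its original hypotheses and constants, using only three textbook facts. The whole proof consists of Lemmas 2.1–2.3 and the two short arguments in Section 4.2.

(2) The theorem of [1] requires both $\theta<\eta$ and $\theta<\zeta$, in the notation of Assumption 2.1. We show that the first inequality suffices for PdT convergence, with an explicit choice of gain.

(3) Under Assumption 2.1 and an integral condition on the gain, the same lemmas give FT convergence of the other model of [1] after one integration.

Section 2 proves (1.3) and its consequences. Sections 3 and 4 treat the FT and PdT models and are independent of each other. Section 5 gives an example, and Section 6 concludes.

## 2. Preliminaries

We use the following standard facts.

**(F1)** [18, Chapters 3–4] Let $C$ be nonempty, closed and convex. Then $p=\mathcal P_C(x)$ if and only if $p\in C$ and $\langle x-p,v-p\rangle\le0$ for all $v\in C$. Both $\mathcal P_C$ and $I-\mathcal P_C$ are $1$-Lipschitz.

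**(F2)** (Picard–Lindelöf [19, Chapter II]) Let $U$ be open, and let $\chi$ be continuous on $[t_0,\infty)\times U$ and locally Lipschitz in $w$, locally uniformly in $t$. Then $\dot w=\chi(t,w)$, $w(t_0)=w_0\in U$, has a unique solution in $U$ on a maximal interval $[t_0,\mathcal T)$. If $\mathcal T<\infty$, this solution has no limit in $U$ as $t\uparrow\mathcal T$.

**(F3)** A locally Lipschitz function of one real variable is differentiable almost everywhere, and its increments are the integrals of its derivative.

### 2.1. Stability notions

Fix an initial time $t_0\ge0$. Solutions of differential equations are of class $C^1$ and run forward in time.

**Definition 2.1.** *An equilibrium $w^*$ is uniformly stable if for each $\varepsilon>0$ there is $\delta>0$ such that, for every solution and every $t_1\ge t_0$, the inequality $\|w(t_1)-w^*\|<\delta$ implies $\|w(t)-w^*\|<\varepsilon$ for all $t\ge t_1$.*

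**Definition 2.2.** *The settling time of a solution is the first instant from which it stays at $w^*$. The equilibrium is PdT stable with time $\mathcal T_p$ if it is uniformly stable and every solution starting at time $t_0$ has settling time less than $\mathcal T_p$.*

### 2.2. The projection residual of IQVI problems

Our standing hypothesis is [1, Assumption 2.3].

**Assumption 2.1.** *The values of $\Phi$ are nonempty, closed and convex. There are $L,\zeta,\mu>0$ such that, for all $a,b,x\in\mathbb R^k$,*

$$\|\Gamma(a)-\Gamma(b)\|\le L\|a-b\|,\qquad\langle\Gamma(a)-\Gamma(b),a-b\rangle\ge\zeta\|a-b\|^2,$$

$$\|\mathcal P_{\Phi(a)}(x)-\mathcal P_{\Phi(b)}(x)\|\le\mu\|a-b\|,$$

*and $\theta:=\sqrt{L^2+\eta^2-2\eta\zeta}+\mu<\eta$.*

The Cauchy–Schwarz inequality gives $\zeta\le L$. Throughout, we put

$$c=\max\{\zeta,\eta\}-\theta>0,\qquad \ell=L+\theta.$$

The computation in the next lemma is of the kind used in [5, 9].

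**Lemma 2.1.** *Under Assumption 2.1, the zeros of $\Pi$ are the solutions of (1.1), the map $\Pi$ is $\ell$-Lipschitz, and*

$$\langle\Pi(a)-\Pi(b),a-b\rangle\ge c\|a-b\|^2\qquad\forall a,b\in\mathbb R^k.\tag{2.1}$$

*Proof.* The first claim is (F1) with $C=\Phi(w)$, $p=\Gamma(w)$ and $x=\Gamma(w)-\eta w$. Expanding the square shows that $\Gamma-\eta I$ is Lipschitz with constant $\sqrt{L^2+\eta^2-2\eta\zeta}$. Both $\mathcal P_{\Phi(w)}(x)$ and $x-\mathcal P_{\Phi(w)}(x)$ are $1$-Lipschitz in $x$ and $\mu$-Lipschitz in $w$. Substituting $x=\Gamma(w)-\eta w$, we find that $\Gamma-\Pi$ and $\Pi-\eta I$ are $\theta$-Lipschitz. The former gives the Lipschitz constant $\ell$ and, by Cauchy–Schwarz, (2.1) with constant $\zeta-\theta$. The latter gives (2.1) with constant $\eta-\theta$. □

### 2.3. The residual along a time-varying model

Both models of [1] have the form

$$\dot w=-s\big(t,\|\Pi(w)\|\big)\frac{\Pi(w)}{\|\Pi(w)\|},\qquad s(t,r)=a_1(t)r^{\beta_1}+a_2(t)r^{\beta_2}.\tag{2.2}$$

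Here $\beta_1,\beta_2>0$, the functions $a_1>0$ and $a_2\ge0$ are continuous on $[t_0,\infty)$, and the right-hand side is $0$ where $\Pi(w)=0$. This field has norm $s(t,\|\Pi(w)\|)$, so it is continuous everywhere and its equilibria are the zeros of $\Pi$. It satisfies the hypotheses of (F2) on the open set

$$U=\{w:\Pi(w)\ne0\}.$$

**Lemma 2.2.** *Under Assumption 2.1, along every solution of (2.2) the function $r(t)=\|\Pi(w(t))\|$ is locally Lipschitz, and*

$$\dot r\le-c\|\dot w\|=-c\,s(t,r)\quad\text{almost everywhere}.\tag{2.3}$$

*Proof.* Since $\Pi$ is Lipschitz, $p=\Pi\circ w$ and $r=\|p\|$ are locally Lipschitz. By (F3), it suffices to consider an interior time $t$ at which both are differentiable. If $r(t)=0$, then $\dot w(t)=0$, and $\dot r(t)=0$ because $r$ has a minimum at $t$.

If $r(t)>0$, apply (2.1) to $w(t+h)$ and $w(t)$, divide by $h^2$, and let $h\to0$. This gives $\langle\dot p,\dot w\rangle\ge c\|\dot w\|^2$. By (2.2) we have $p/r=-\dot w/\|\dot w\|$, so

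$$\dot r=\Big\langle\dot p,\frac pr\Big\rangle=-\frac{\langle\dot p,\dot w\rangle}{\|\dot w\|}\le-c\|\dot w\|.\qquad\square$$

For $w_0\in U$, let $[t_0,\mathcal T(w_0))$ be the maximal interval of the solution *in $U$* with $w(t_0)=w_0$. For $w_0\notin U$, put $\mathcal T(w_0)=t_0$. The next lemma reduces everything to a bound on $\mathcal T(w_0)$.

**Lemma 2.3.** *Let Assumption 2.1 hold and let $\mathcal T=\mathcal T(w_0)$ be finite. Then (1.1) has exactly one solution $w^*$, and $w^*$ is uniformly stable for (2.2). Model (2.2) has exactly one solution on $[t_0,\infty)$ with $w(t_0)=w_0$, and its settling time is $\mathcal T$.*

*Proof.* If $w_0\notin U$, put $w^*=w_0$. Otherwise (2.3) gives $c\int_{t_0}^{\mathcal T}\|\dot w\|\,dt\le r(t_0)$. Hence $w^*=\lim_{t\uparrow\mathcal T}w(t)$ exists, and $w^*\notin U$ by (F2). In both cases $\Pi(w^*)=0$, and by (2.1) there is no other zero.

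Along any solution $r$ is nonincreasing, so Lemma 2.1 gives

$$c\|w(t)-w^*\|\le r(t)\le r(t_1)\le\ell\|w(t_1)-w^*\|\qquad(t\ge t_1).\tag{2.4}$$

This proves uniform stability.

Setting $w(t)=w^*$ for $t\ge\mathcal T$ gives a $C^1$ solution, because the field is continuous and vanishes at $w^*$. Any solution from $w_0$ agrees with this one up to time $\mathcal T$ by (F2) and continuity, and afterwards by (2.4). □

Table 1 compares the ingredients of the two proofs.

**Table 1.** Ingredients of the PdT theorem.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Existence of $w^*$ | Fixed-point argument of [5] | Endpoint of a trajectory |
| Global existence and uniqueness of trajectories | Separate result for non-Lipschitz fields | Picard–Lindelöf in $U$, then the constant solution |
| Closing the scalar inequality | Coercivity at $w^*$ and two error bounds from [9] | Not needed, since (2.3) is closed |
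| Time bound | PdT Lyapunov criterion of [10] | Two integrations that meet at one instant |

## 3. FT stability analysis

Let $\varsigma>2$, and let $\phi$ be positive and continuous on $[t_0,\infty)$. The FT model of [1] is

$$\dot w=-\phi(t)\frac{\Pi(w)}{\|\Pi(w)\|^{1-\beta}},\qquad\beta=\frac1{\varsigma-1}\in(0,1).\tag{3.1}$$

This is (2.2) with $s(t,r)=\phi(t)r^\beta$. Put $H(t)=\int_{t_0}^t\phi(z)\,dz$.

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that*

$$B:=\frac{\|\Pi(w_0)\|^{1-\beta}}{c(1-\beta)}<\int_{t_0}^\infty\phi(z)\,dz.$$

*Then the conclusions of Lemma 2.3 hold for (3.1), and $\mathcal T(w_0)\le H^{-1}(B)$.*

*Proof.* For $t_0\le t<\mathcal T(w_0)$, dividing (2.3) by $r^\beta$ and integrating gives

$$0<r(t)^{1-\beta}\le r(t_0)^{1-\beta}-c(1-\beta)H(t).$$

Thus $H(t)<B$. Hence $\mathcal T(w_0)\le H^{-1}(B)<\infty$, and Lemma 2.3 applies. □

**Remark 3.1.** Put $\alpha=(1+\beta)/2$ and $K=2^\alpha c\,\ell^{\beta-1}$. Since $\|\Pi(w_0)\|\le\ell\|w_0-w^*\|$, we obtain

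$$\mathcal T(w_0)\le H^{-1}\left(\frac{\|w_0-w^*\|^{2(1-\alpha)}}{2^{1-\alpha}K(1-\alpha)}\right)$$

whenever the right-hand side is defined. This is the estimate of [1, Theorem 3.2], whose statement leaves $K$ unspecified. Our $K$ differs from the value in the proof there, where step (3.15) uses a lower bound for $\|\Pi(w)\|$ in place of an upper bound.

## 4. PdT stability analysis

### 4.1. The PdT model

Let $0<\beta_1<1<\beta_2$ and $\mathcal G_p,\mathcal T_p>0$, and let $\phi_1,\phi_2$ be positive and continuous on $[t_0,\infty)$. The PdT model of [1] is

$$\dot w=-\gamma\left(\frac{\phi_1(t)}{\|\Pi(w)\|^{1-\beta_1}}+\frac{\phi_2(t)}{\|\Pi(w)\|^{1-\beta_2}}\right)\Pi(w),\qquad\gamma=\frac{\mathcal G_p}{\mathcal T_p},\tag{4.1}$$

with $\dot w=0$ where $\Pi(w)=0$. This is (2.2) with $a_i=\gamma\phi_i$. Put

$$\mathcal F_i(t)=\int_{t_0}^t\phi_i(z)\,dz,\qquad i=1,2.$$

### 4.2. PdT convergence

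**Theorem 4.1.** *Let Assumption 2.1 hold. Suppose that $R>0$ and $t_0<\tau<\mathcal T_*<\infty$ satisfy*

$$c\gamma(\beta_2-1)\mathcal F_2(\tau)\ge R^{1-\beta_2},\qquad c\gamma(1-\beta_1)\big(\mathcal F_1(\mathcal T_*)-\mathcal F_1(\tau)\big)\ge R^{1-\beta_1}.\tag{4.2}$$

*Then (1.1) has exactly one solution $w^*$, which is the only equilibrium of (4.1) and is uniformly stable. For each $w_0\in\mathbb R^k$, model (4.1) has exactly one solution on $[t_0,\infty)$ with $w(t_0)=w_0$, and its settling time is less than $\mathcal T_*$.*

*Proof.* By Lemma 2.3, it suffices to show that $\mathcal T(w_0)<\mathcal T_*$. Suppose not. Then $r>0$ on $[t_0,\mathcal T_*)$, so the powers of $r$ are locally Lipschitz there. Keeping one term of $s$ at a time in (2.3), we have almost everywhere

$$\frac{d}{dt}r^{1-\beta_2}\ge c\gamma(\beta_2-1)\phi_2,\qquad-\frac{d}{dt}r^{1-\beta_1}\ge c\gamma(1-\beta_1)\phi_1.$$

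Integrate the first inequality over $[t_0,\tau]$ and the second over $[\tau,\mathcal T_*)$. By (4.2) and the positivity of $r$,

$$r(\tau)^{1-\beta_2}>R^{1-\beta_2},\qquad r(\tau)^{1-\beta_1}\ge R^{1-\beta_1}.$$

Since $\beta_1<1<\beta_2$, these say that $r(\tau)<R$ and $r(\tau)\ge R$, a contradiction. □

The main theorem of [1] corresponds to one choice of $R$.

**Theorem 4.2** ([1, Theorem 4.3])**.** *Let Assumption 2.1 hold and let $\theta<\zeta$. Put*

$$\vartheta_i=\frac{1+\beta_i}2,\qquad m_1=2^{\vartheta_1}\frac{\zeta-\theta}{(L+\theta)^{1-\beta_1}},\qquad m_2=2^{\vartheta_2}(\zeta-\theta)^{\beta_2},$$

$$A_1=\frac{\mathcal T_p}{\mathcal G_pm_1(1-\vartheta_1)},\qquad A_2=\frac{\mathcal T_p}{\mathcal G_pm_2(\vartheta_2-1)}.$$

*Suppose that*

$$A_2<\int_{t_0}^\infty\phi_2(z)\,dz,\qquad\mathcal F_1\big(\mathcal F_2^{-1}(A_2)\big)+A_1<\int_{t_0}^\infty\phi_1(z)\,dz.\tag{4.3}$$

*Then all conclusions of Theorem 4.1 hold with*

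$$\mathcal T_*=\mathcal F_1^{-1}\Big(\mathcal F_1\big(\mathcal F_2^{-1}(A_2)\big)+A_1\Big).\tag{4.4}$$

*In particular, when $\mathcal G_p$ is tuned so that $\mathcal T_*=\mathcal T_p$, the solution $w^*$ is PdT stable with time $\mathcal T_p$.*

*Proof.* By (4.3), the times $\tau=\mathcal F_2^{-1}(A_2)$ and $\mathcal T_*$ are well defined, and $t_0<\tau<\mathcal T_*$. They satisfy $\mathcal F_2(\tau)=A_2$ and $\mathcal F_1(\mathcal T_*)-\mathcal F_1(\tau)=A_1$. With $c_0=\zeta-\theta$, the definitions of $A_2$ and $A_1$ read

$$c_0\gamma(\beta_2-1)A_2=(\sqrt2\,c_0)^{1-\beta_2},\qquad c_0\gamma(1-\beta_1)A_1=(\sqrt2\,\ell)^{1-\beta_1}.$$

Since $c\ge c_0$ and $\ell\ge c_0$, condition (4.2) holds with $R=\sqrt2\,c_0$. □

**Remark 4.1.** The equality $\mathcal T_*=\mathcal T_p$ displayed in [1, (4.5)] is the tuning condition [1, (2.11)]. We start the integrals $\mathcal F_i$ at $t_0$, as in the proof in [1]. The statement there writes them for $t_0=0$.

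Theorem 4.1 also gives a tuning rule that involves no inverse functions and does not need $\theta<\zeta$.

**Corollary 4.1.** *Let Assumption 2.1 hold and let $t_0<\tau<\mathcal T_p$. If*

$$\mathcal G_p\ge\frac{\mathcal T_p}{c\,\min\big\{(\beta_2-1)\mathcal F_2(\tau),\ (1-\beta_1)\big(\mathcal F_1(\mathcal T_p)-\mathcal F_1(\tau)\big)\big\}},$$

*then the solution of (1.1) is PdT stable for (4.1) with time $\mathcal T_p$.*

*Proof.* Take $R=1$ and $\mathcal T_*=\mathcal T_p$ in Theorem 4.1. □

## 5. An example in $\mathbb R^5$

Consider the five-dimensional problem simulated in [1, Section 6]. There $\Gamma(w)=Aw+b$, where $b=(-3,-2,-1,1,2)^T$ and $A$ is tridiagonal with diagonal entries $4$ and neighbouring entries $1$. The set $\Phi(w)$ is the closed unit ball centred at $0.05w$, and $\eta=10$.

The eigenvalues of $A$ are $4+2\cos(j\pi/6)$ for $j=1,\dots,5$, so $L=4+\sqrt3$ and $\zeta=4-\sqrt3$. The identity $\mathcal P_{\Phi(w)}(x)=0.05w+\mathcal P_{\Phi(0)}(x-0.05w)$ shows that $\mu=0.1$ is admissible. Therefore

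$$\theta=\sqrt{39+28\sqrt3}+0.1\in(9.4,\,9.5).$$

Assumption 2.1 holds, but $\theta>\zeta$ for this or any other choice of $\mu$, so Theorem 4.2 does not apply. Theorem 4.1 does apply, with $c=10-\theta>\frac12$.

The parameters used in [1] are $t_0=0$, $\beta_1=\frac12$, $\beta_2=2$, $\mathcal G_p=1$ and $\mathcal T_p=2$, with

$$\phi_1(t)=100(1+t)\ge100,\qquad\phi_2(t)=100(1+0.1\cos t)\ge90.$$

The left-hand sides in (4.2) are then at least $22.5\,\tau$ and $12.5\,(\mathcal T_*-\tau)$. Hence (4.2) holds with $R=1$, $\tau=0.05$ and $\mathcal T_*=0.13$. From every initial state, the continuous-time model reaches the solution before time $0.13$, well within the prescribed time $2$.

## 6. Conclusions

Under Assumption 2.1, the inequality $\dot r\le-c\|\dot w\|$ reduces the PdT theorem of [1] to two scalar integrations. It also produces the solution of the IQVI problem, and it shows that the extra condition $\theta<\zeta$ can be dropped when the gain is chosen as in Corollary 4.1.

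The argument uses strong monotonicity of $\Pi$ between neighbouring points of a trajectory, so it does not cover hypotheses imposed only at the solution, such as those of [12]. The disturbed model and the Euler schemes of [1] are not treated here.
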